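# Limits of Parallel Gradient Evaluation in Dual Coordinate Descent for Large-scale Linear Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-core dual coordinate descent evaluates gradient components in parallel and updates the model serially. We ask how many updates the extra gradient information can save. We consider $l2$-loss SVM with $l$ instances of norm at most one, and methods that see the data only through gradient values and instance norms and store at most a small constant times $l$ model vectors. Let $C$ exceed an absolute constant, and let the accuracy satisfy $1/l\le\varepsilon\le(C\log l)^{-32}$. We prove that every such method, even an adaptive and randomized one, needs $\Omega(l\sqrt C\log(1/\varepsilon))$ updates in the worst case if it evaluates at most $\varepsilon l^2$ gradient components. Serial accelerated coordinate descent attains this bound with no selection rule, while $l^2$ evaluations reduce the number of updates to $l$. We also show that sparse solutions permit a saving. On every data set with $s$ support vectors, a thresholded method updates the model only $O(s(1+C))$ times in expectation, up to a logarithmic factor.

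**Keywords:** dual coordinate descent, linear classification, multi-core computing, lower bounds

## 1. INTRODUCTION

Dual coordinate descent (CD) [11] is a standard way to train linear classifiers. Its work consists of two kinds of operations:

1. *Reads.* The inner product of an instance with the model gives one gradient component. Many threads can do this at once.
2. *Writes.* A multiple of an instance is added to the model. Concurrent writes conflict with each other.

Chiang, Lee and Lin [5] built a multi-core framework on this difference. They read many gradient components in parallel, use them to select a few coordinates, and write those serially. They proved convergence and reported good speedup, but did not bound the number of writes. As cores are added, this number determines the running time.

The underlying question is whether reads can be exchanged for writes. It also arises in the study of greedy selection rules [15, 17], which spend reads to make each write more useful.

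We answer it for the $l2$ loss, in the worst case and in the parameter range stated in the abstract. Accelerated CD with uniformly random coordinates [14, 16] uses $O(l\sqrt C\log(1/\varepsilon))$ reads and writes. We show that raising the number of reads to $\varepsilon l^2$ saves at most a constant fraction of these writes. Consequently, if writes are serial, $\varepsilon^2l$ cores give the same order of worst-case time as one core.

In our hard data sets almost every instance is a support vector. When only $s$ instances are, we show that a variant of the method in [5] needs $O(s(1+C)\log(l(1+C)/\varepsilon))$ writes in expectation. This upper bound holds for all $C>0$ and all data of norm at most one.

Section 2 explains why existing lower bounds do not apply. Section 3 defines the class of methods and presents our ideas. Section 4 states the results, and Section 5 discusses their limitations. Complete proofs are in the supplementary materials after the references.

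## 2. DUAL COORDINATE DESCENT AND DIFFICULTIES OF BOUNDING ITS SERIAL COST

### 2.1 Linear Classification and Dual CD Methods

We are given pairs $(x_i,y_i)$, $i=1,\dots,l$, with $y_i=\pm1$. Throughout, $\|x_i\|\le1$. The dual problem of $l2$-loss SVM is

$$\min_{\alpha\ge0}\ f(\alpha)=\tfrac12\alpha^T(Q+\mu I)\alpha-e^T\alpha,\qquad Q_{ij}=y_iy_jx_i^Tx_j,\quad \mu=\frac1{2C},\tag{1}$$

where $e$ is the vector of ones. Let $\alpha^*$ be the solution and $f^*=f(\alpha^*)$. Instance $i$ is a *support vector* if $\alpha_i^*>0$. An *$\varepsilon$-solution* is a feasible $\alpha$ with

$$f(\alpha)-f^*\le\varepsilon|f^*|.$$

This is the measure used in the experiments of [5].

Dual CD maintains $w(\alpha)=\sum_j\alpha_jy_jx_j$. A read computes $y_ix_i^Tw(\alpha)=(Q\alpha)_i$, which determines $\nabla_if(\alpha)$. A write changes one $\alpha_i$ and updates $w(\alpha)$.

Put $\kappa=1+2C$. The accelerated method of Lin, Lu and Xiao [14] maintains two such vectors and uses $O(1)$ reads and writes per step. After $k$ steps from zero, its expected error is at most $2(1-1/(l\sqrt\kappa))^k|f^*|$. Hence

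$$O\big(l\sqrt\kappa\log(1/\varepsilon)\big)\tag{2}$$

reads and writes give an $\varepsilon$-solution with probability at least $1/2$. For recent results on the cyclic order, see [9].

### 2.2 Difficulties in Applying Existing Lower Bounds

#### 2.2.1 Bounds for Finite Sums

The bounds in [1, 21] count gradients of general component functions. For a linear classifier, one nonzero component gradient reveals the direction of the instance, so their constructions do not carry over. Arjevani and Shamir [2] do cover dual CD, but for oblivious methods. This excludes selecting coordinates by their gradient values, which is the purpose of the parallel stage.

#### 2.2.2 Bounds for Matrix Queries

The bounds in [3, 4, 19] allow adaptivity and randomization, and count full matrix-vector products. Simulating a CD method directly takes one product per write, so a factor of $l$ is lost. Placing copies of a $d$-dimensional hard problem on the diagonal does not help, because $l$ writes and $ld$ reads then reveal the whole matrix.

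The closest work in spirit is by Kornowski and Shamir [13]. They separate one-sided from two-sided matrix access for linear separability; see [12] for recent algorithms with two-sided access. Their one-sided oracle reveals a row when it is requested, so it cannot give a bound above $l$. We must show that a typical instance has to be written many times.

## 3. A FRAMEWORK FOR COUNTING READS AND WRITES

### 3.1 A General Framework

Algorithm 1 defines the methods we consider. A *register* is a vector $a\in R^l$ that represents the model $w(a)$.

**Algorithm 1** A framework of read-write methods

1. Set all registers to zero.
2. Repeatedly perform one of the following operations.
   - *Read:* choose $i$, and receive either $Q_{ii}$ or $(Qa)_i$ for a chosen register $a$.
   - *Write:* change one coordinate of one register.
   - *Combine:* replace a register by a linear combination of registers. This is free.
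3. Output any feasible $\alpha$.

Every choice may be an arbitrary measurable function of the problem parameters, earlier answers and random bits. Registers need not be feasible. The *time* of a run with $R$ reads and $W$ writes on $P$ cores is $W+R/P$.

The framework contains cyclic, random, greedy, accelerated and shrinking variants of dual CD. It contains block methods, since a submatrix $Q_{BB}$ costs $|B|$ writes and $|B|^2$ reads. It also contains primal methods that only take linear combinations and inner products of instances, such as stochastic gradient and its variance-reduced forms.

### 3.2 Our Idea for the Lower Bound

We build $Q$ from a symmetric Gaussian matrix $G$ with spectrum close to $[-2,2]$. Each read is a linear measurement of $G$. The proof has three stages.

**Stage 1.** We list the directions about which the reads have revealed a noticeable amount, in the order in which this happened. If $R\ll l^2$, then on their span $G$ is close to $T+T^T$, where $T$ is lower triangular and $\|T\|\le1$. This holds for arbitrary adaptive linear measurements. It plays the role that the reduction to block Krylov methods [4] plays for full products.

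**Stage 2.** We cut the run into epochs, each of which writes a small fraction of the coordinates. In one epoch the method can learn only about these columns of $G$ and about its initial registers. This keeps the quadratic form of the corresponding diagonal block of $T$ away from one.

**Stage 3.** A triangular contraction with $k$ such blocks behaves like $O(k)$ steps of a Krylov method. Reaching accuracy $\varepsilon$ then requires $k=\Omega(\sqrt C\log(1/\varepsilon))$. A related fact for nilpotent contractions is due to Haagerup and de la Harpe [10].

### 3.3 A Method for Sparse Solutions

Like Algorithm 4 of [5], our Algorithm 2 skips small updates and gradually lowers its threshold. It also adds $\tau$ to each gradient component. This penalizes $\|\alpha\|_1$, and the penalty pays for the skipped updates. Decreasing penalties are familiar from homotopy methods [22].

**Algorithm 2** A thresholded dual CD method

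1. Set $\alpha=0$ and $J=\lceil\log_4(128\,l\kappa/\varepsilon)\rceil$.
2. For $\tau=1,\frac12,\dots,2^{-J}$, repeat $\lceil4\kappa l\rceil$ times:
   - Draw $i$ uniformly, and read $g=\nabla_if(\alpha)+\tau$.
   - Let $z=\max(0,\alpha_i-g/(1+\mu))$.
   - If $z\ne\alpha_i$, and either $|g|\ge\tau/4$ or $z=0$, write $\alpha_i\leftarrow z$.

On $P$ cores, we read the next $P$ sampled coordinates together and discard the values after the first write. This is the speculative scheme considered in Section 3.1 of [5]. It reproduces the serial iterates exactly.

## 4. THEORETICAL PROPERTIES

We begin with the lower bound, which is proved in Section I of the supplementary materials.

**Theorem 1** *There are absolute constants $c,C_0>0$ with the following property. Let $C\ge C_0$, $3\le s\le l$, and*

$$1/s\le\varepsilon\le(C\log s)^{-32}.\tag{3}$$

*Consider a method in Algorithm 1 that uses at most $cs$ registers, $\varepsilon s^2$ reads and $W$ writes. Suppose that it outputs an $\varepsilon$-solution with probability at least $1/2$ on every data set with $l$ instances and at most $s$ support vectors. Then*

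$$W\ge c\,s\sqrt C\log(1/\varepsilon).$$

Taking $s=l$ removes the restriction on support vectors, and the bound then matches (2). The exponent two in the number of reads is also optimal: with $l$ writes and $l^2$ reads, a method learns $Q$ and can output $\alpha^*$.

**Corollary 1** *Let $l\ge3$, $C\ge C_0$, $\varepsilon\le(C\log l)^{-32}$ and $1\le P\le\varepsilon^2l$. Among methods with at most $cl$ registers, the least worst-case time to find an $\varepsilon$-solution with probability $1/2$ on $P$ cores is $\Theta(l\sqrt C\log(1/\varepsilon))$.*

*Proof.* The upper bound is (2). A method with time at most $l\sqrt C\log(1/\varepsilon)$ makes at most $\varepsilon^2l^2\sqrt C\log(1/\varepsilon)\le\varepsilon l^2$ reads. Theorem 1 applies with $s=l$. ∎

Next we bound the cost of Algorithm 2, which does not need to know $s$. The proof is in Section II.

**Theorem 2** *Let $C>0$ and $0<\varepsilon<1$. On a data set with $s$ support vectors, Algorithm 2 outputs an $\varepsilon$-solution with probability at least $3/4$. It makes $O(l\kappa J)$ reads and, in expectation, $O(s\kappa J)$ writes. The expected time of its $P$-core version is $O((l/P+s)\kappa J)$.*

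For fixed $C\ge C_0$, the two theorems can match even when $s\ll l$. For example, take $s\ge l^{3/4}$, $\varepsilon=l^{-1/4}$ and a budget of $l^{5/4}$ reads. The optimal number of writes is then $\Theta(s\log l)$.

## 5. DISCUSSION AND CONCLUSIONS

### 5.1 Scope of the Lower Bound

Theorem 1 is asymptotic, and we have not optimized its constants or the exponent in (3). It does not conflict with the constant-factor gains measured in [5]. Its data sets have about $s/2$ features.

The theorem does not cover methods that inspect individual feature values. It also does not cover greedy CD with a full gradient after every write, which exceeds the read budget. The $l1$ loss remains open. So does the factor $\sqrt C$ between our two bounds when $s\ll l$.

### 5.2 Comparison with Parallel Writes

The hard data sets satisfy $\|Q\|\le1$. An accelerated full-gradient method therefore solves them in $O(\sqrt C\log(1/\varepsilon))$ iterations, each consisting of $l$ reads and a sum of $l$ vectors. They would be easy to parallelize if that sum could be shared among threads. The obstacle is thus the decision to keep writes serial.

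### 5.3 Conclusions

In the range of Theorem 1, parallel gradient evaluation cannot lower the worst-case order of the serial work in dual CD. It provably helps when support vectors are few. A better worst-case guarantee in this range requires parallel writes or some other departure from Algorithm 1.

## References

[1] A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. In *ICML*, 2015.

[2] Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. In *NIPS*, 2016.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

[5] W.-L. Chiang, M.-C. Lee, and C.-J. Lin. Parallel dual coordinate descent method for large-scale linear classification in multi-core environments. In *KDD*, 2016.

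[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[7] V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

[8] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43, 2002.

[9] E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

[10] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. AMS*, 115, 1992.

[11] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *ICML*, 2008.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[13] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. In *COLT*, 2025.

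[14] Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM J. Optim.*, 25, 2015.

[15] H. Lu, R. Freund, and V. Mirrokni. Accelerating greedy coordinate descent methods. In *ICML*, 2018.

[16] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22, 2012.

[17] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[18] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 144, 2014.

[19] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

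[20] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[22] L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 23, 2013.

# SUPPLEMENTARY MATERIALS

## I. PROOF OF THEOREM 1

Put

$$m=\lfloor(s-1)/2\rfloor,\qquad R=\varepsilon s^2,\qquad \sigma^2=2/m,\qquad \zeta=\varepsilon^{1/4}\log^3m.$$

By (3), taking $C_0$ large makes $m$ large and $\zeta$ small, and then $m\le R\le9\varepsilon m^2$. We may assume $W\le s^2$, since otherwise the conclusion holds. Constants in $O(\cdot)$ are absolute. "With high probability" means with probability tending to one as $C_0\to\infty$, uniformly in the other parameters.

Let $G$ be a symmetric $m\times m$ matrix with independent centered Gaussian entries on and above the diagonal. The variance is $2/m$ on the diagonal and $1/m$ elsewhere. For symmetric $M$, the variable $\langle G,M\rangle=\operatorname{tr}(GM)$ has variance $\sigma^2\|M\|_F^2$. Also $EG^2=(1+1/m)I$.

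### I.1 Probabilistic Tools

**Fact 1** [6]. A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. It deviates from its mean by $\xi$ in a given direction with probability at most $e^{-\xi^2/(2\sigma^2)}$. For an orthogonal projection $\Pi$ of rank $d$,
$$E\|\Pi G\Pi\|\le2\sqrt{d/m}+O(m^{-1/2}).$$

In the next two facts, $g_1,g_2,\dots$ is a finite sequence of independent standard Gaussians. A sequence is *predictable* if its $r$th term is determined by $g_1,\dots,g_{r-1}$.

**Fact 2** [20, Theorem 2.3]. Let $X_r$ be predictable symmetric $m\times m$ matrices with $\sum_rX_r^2\preceq vI$ always. Then
$$\Pr\Big(\max_j\Big\|\sum_{r\le j}g_rX_r\Big\|\ge\xi\Big)\le2m\,e^{-\xi^2/(2v)}.$$

**Fact 3.** Let $v_r$ be predictable vectors, and suppose that $\Sigma=\sum_rv_rv_r^T$ always satisfies $\operatorname{tr}\Sigma\le V$ and $\|\Sigma\|\le\omega$. Then $X=\sum_rg_rv_r$ satisfies $\|X\|\le\sqrt V+\sqrt{2\xi\omega}$ with probability at least $1-e^{-\xi}$.

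*Proof.* We use the method of mixtures [7]. For each fixed $y$, we have $E\exp(y^TX-y^T\Sigma y/2)=1$. Averaging over $y\sim N(0,\lambda I)$ gives
$$E\Big[\det(I+\lambda\Sigma)^{-1/2}\exp\big(\tfrac12X^T(\Sigma+I/\lambda)^{-1}X\big)\Big]=1.$$
The determinant is at most $e^{\lambda V}$. By Markov's inequality, $\|X\|^2\le(\omega+1/\lambda)(\lambda V+2\xi)$ with probability at least $1-e^{-\xi}$. Take $\lambda=\sqrt{2\xi/(V\omega)}$. ∎

### I.2 The Hard Data Sets

Define
$$\gamma=4\sqrt\mu=\sqrt{8/C},\qquad \rho=1-\gamma,\qquad H=(1+\rho^2)I-\rho G,$$
and let $b=e/\sqrt m$ and $\beta^*=H^{-1}b$.

**Lemma 1** *With high probability,*

- *(a) $8\mu I\preceq H\preceq4I$;*
- *(b) $\|\beta^*\|_\infty\le\frac1{2\mu}\sqrt{(\log m)/m}$;*
- *(c) $b^TH^{-1}b\ge1-O(C\zeta)$.*

*Proof.* Fact 1 gives $\|G\|\le2+8\mu$ with high probability, which implies (a).

The law of $G$ is invariant under rotations that fix $b$. Hence the component of $\beta^*$ orthogonal to $b$ has a uniformly random direction, and $\|\beta^*\|_\infty\le4\|\beta^*\|\sqrt{(\log m)/m}$ with high probability. Since $\|\beta^*\|\le1/(8\mu)$, we get (b).

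For (c), there is an orthonormal basis starting with $b$ in which $G$ is tridiagonal. Its diagonal entries have law $N(0,2/m)$, and its $j$th off-diagonal entry has law $\chi_{m-j}/\sqrt m$ [8]. Let $d=\lfloor\sqrt m\rfloor$. With high probability, the first $d$ entries of each kind are within $O(\sqrt{(\log m)/m})=O(\zeta)$ of $0$ and $1$, respectively.

In this basis take $x=(1,\rho,\dots,\rho^{d-1},0,\dots,0)$. Then $\|x\|^2\le1/\gamma$, and summing the geometric series gives $x^THx=1+\rho^{2d}+O(\zeta/\gamma)$. By (3), $\rho^{2d}\le\zeta$. Now use $b^TH^{-1}b\ge2b^Tx-x^THx$. ∎

Assume (a) and (b). Put $t=1-1/(4\sqrt{\log m})$ and $h=1+t^2$. Choose $x_1,\dots,x_m$ with Gram matrix $(H/4-\mu I)/h$. By (a), such vectors exist and have norm at most one. The data set contains the $2m$ pairs $(x_i,+1)$ and $(tx_i,-1)$.

To reach $l$ instances, take a unit vector $x_0$ orthogonal to all $x_i$. Add one pair $(x_0/2,+1)$ and as many copies of $(x_0,+1)$ as needed. These form a separate problem whose primal solution is $2C/(2+C)>1$. Thus only the first of them is a support vector.

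Let $\alpha^+,\alpha^-\in R^m$ be the variables of the first $2m$ instances. Apply the orthogonal change of variables
$$p=(\alpha^+-t\alpha^-)/\sqrt h,\qquad q=(t\alpha^++\alpha^-)/\sqrt h.$$
Their part of $f$ becomes
$$\tfrac18p^THp-\frac{1-t}{\sqrt h}\,e^Tp+\frac\mu2\|q\|^2-\frac{1+t}{\sqrt h}\,e^Tq.$$
Its unconstrained minimizer is
$$p^*=\sqrt{\frac m{h\log m}}\;\beta^*,\qquad q^*=\frac{1+t}{\mu\sqrt h}\,e.$$
By (b), $|p_i^*|\le1/(2\mu\sqrt h)<tq_i^*$. The corresponding $\alpha^\pm$ are therefore positive, and this point is the constrained minimizer.

There are $2m+1\le s$ support vectors, so $|f^*|\le s/(2\mu)\le3mC$. Given an $\varepsilon$-solution, set $\beta=p\sqrt{h(\log m)/m}$. Then

$$(\beta-\beta^*)^TH(\beta-\beta^*)\le48\,\varepsilon C\log m.\tag{4}$$

Associate with each register $a$ the vector $a^+-ta^-\in R^m$. A write changes at most one of its coordinates. A read is determined by one entry of $G(a^+-ta^-)$ or by a diagonal entry of $G$. We may therefore regard the method as having registers in $R^m$, reading $G$, and outputting $\beta$. We run it in this form for every $G$, stopping it if it would exceed its budgets. Until Section I.6 we fix its random bits.

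### I.3 A Triangular Form for Adaptive Reads

Every read has the form $\langle G,M\rangle$ with $M$ symmetric. Discard reads that are linear combinations of earlier ones, and orthonormalize the others in order. This gives $M_1,\dots,M_{R'}$ with $R'\le R$. After the method stops, extend these matrices to an orthonormal basis of the symmetric matrices.

By rotational invariance, the variables $g_r=\langle G,M_r\rangle/\sigma$ are independent standard Gaussians. The matrices $M_r$ and the events $\{r\le R'\}$ are predictable, and $G=\sigma\sum_rg_rM_r$. Define
$$K_r=\sigma^2\sum_{j\le r}M_j^2.$$
These matrices increase with $r$, with $K_r\preceq(1+1/m)I$ and $\operatorname{tr}K_r=\sigma^2r$.

Let $\theta=\sqrt R/m$. For the analysis, we build an orthonormal list $u_1,u_2,\dots$ as follows.

1. Start with $u_1=b$.
2. Just before $g_r$ is revealed, for $r\le R'$, keep appending unit vectors $u$ that are orthogonal to the list and satisfy $u^TK_ru>\theta$, until none remains.
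3. When the method stops, append one vector if needed so that the span contains $\beta$.

By the trace bound, the length is at most $N=\lfloor2+2\sqrt R\rfloor$. Let $U$ be the final span. Let $\Pi_r$ project onto the span of the list at the time $g_r$ is revealed, and put $\Pi_r^\perp=I-\Pi_r$. These projections are predictable. For $r>R'$, $\Pi_r$ projects onto $U$. By construction,

$$\Pi_r^\perp K_r\Pi_r^\perp\preceq\theta I\qquad(r\le R').\tag{5}$$

Define
$$A=\sigma\sum_rg_r\Pi_r^\perp M_r\Pi_r,\qquad B=\sigma\sum_rg_r\Pi_rM_r\Pi_r,\qquad E_j=\sigma\!\!\sum_{r\le\min(j,R')}\!\!g_r\Pi_r^\perp M_r\Pi_r^\perp.$$
Expanding each $M_r$ into its four blocks gives

$$x^TGx=2x^TAx+x^T(B+E_{R'})x\qquad(x\in U).\tag{6}$$

**Lemma 2** *With high probability, $\|A\|\le1+O(\zeta)$, $\|B\|=O(\zeta)$ and $\max_j\|E_j\|=O(\zeta)$.*

*Proof.* We first derive inequalities that hold for every outcome, using the Rademacher–Menshov dyadic argument. Complete the final list to an orthonormal basis of $R^m$. For a dyadic interval $I$ of indices, let $x_I$ be the projection of $x$ onto the corresponding basis vectors. Put $L=\lceil\log_2m\rceil+1$. Every prefix and every suffix of the indices is a disjoint union of at most $L$ dyadic intervals, and $\sum_I\|x_I\|^2\le L\|x\|^2$.

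The times $r\le R'$ at which $I$ lies in the suffix defining $\Pi_r^\perp$ form an initial segment. By (5) at its last time, the sum of $\sigma^2\|M_rx_I\|^2$ over this segment is at most $\theta\|x_I\|^2$. The Cauchy–Schwarz inequality gives

$$\sigma^2\sum_{r\le R'}\|M_r\Pi_r^\perp x\|^2\le\theta L^2\|x\|^2.\tag{7}$$

Bessel's inequality gives $\sum_r(y_{I'}^TM_rx_I)^2\le\|y_{I'}\|^2\|x_I\|^2$. Decomposing both projections into dyadic intervals yields

$$\sum_r(y^T\Pi_rM_r\Pi_rx)^2,\quad\sum_r(y^T\Pi_r^\perp M_r\Pi_rx)^2\ \le\ L^4\|x\|^2\|y\|^2.\tag{8}$$

By (7), Fact 2 applies to $E_j$ with $v=\theta L^2$. Summing the first bound in (8) over the list vectors $y$ shows that it applies to $B$ with $v=\sigma^2NL^4$. Take $\xi=2\sqrt{v\log m}$ in both cases. Since $\theta$ and $N/m$ are $O(\sqrt\varepsilon)$, we have $\xi=O(\zeta)$.

To bound $A$, fix a unit vector $z\in R^N$. Let $x=\sum_jz_ju_j$, where the sum is over the final list. Although $x$ is not predictable, $\Pi_rx$ is. Thus $Ax=\sum_rg_rv_r$ for the predictable vectors $v_r=\sigma\Pi_r^\perp M_r\Pi_rx$.

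Write $\Pi_rx=x-\Pi_r^\perp x$, where the last term vanishes for $r>R'$. The triangle inequality and (7) give
$$\Big(\sum_r\|v_r\|^2\Big)^{1/2}\le\sqrt{1+1/m}+L\sqrt\theta.$$
By (8), $\|\sum_rv_rv_r^T\|\le\sigma^2L^4$.

Apply Fact 3 with $\xi=(N+1)\log(3m)$ to each $z$ in a $1/m$-net of the unit sphere of size at most $(3m)^N$. With high probability, $\|Ax\|\le1+O(\zeta)$ for all of them. Passing from the net to the sphere costs a factor $(1-1/m)^{-1}$. Finally, $A$ vanishes on $U^\perp$. ∎

We have $u_i^TAu_j=0$ unless $i>j$. Let $T$ be the compression of $A$ to $U$, divided by $\max(1,\|A\|)$. On the event of Lemma 2, $T$ is strictly lower triangular in the basis $(u_j)$, and (6) gives

$$\|T\|\le1,\qquad T^Tb=0,\qquad|x^TGx-2x^TTx|=O(\zeta)\|x\|^2\quad(x\in U).\tag{9}$$

### I.4 Progress in One Epoch

Let $\delta=10^{-4}$, and let $\eta>0$ be a small absolute constant chosen below. Take $c$ small enough that there are at most $\eta m$ registers.

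Cut the run into *epochs*, each ending after $\lfloor\eta m\rfloor$ writes or when the method stops. The *block* of an epoch is the span of the list vectors appended during it. We also count $\operatorname{span}(b)$ as a block. Hence $U$ is an ordered orthogonal sum of $k$ blocks, where

$$k\le W/\lfloor\eta m\rfloor+2.\tag{10}$$

**Lemma 3** *For a suitable $\eta$, with high probability every unit vector $x$ in every block satisfies $x^TTx\le1-\delta/4$.*

*Proof.* For $x=b$, this follows from (9). Fix an epoch and condition on the history at its start. Let $M_1,\dots,M_r$ be the measurements made so far, and let $\mathcal L$ be their span. The matrix
$$Z=G-\sigma\sum_{j\le r}g_jM_j$$
is an isotropic Gaussian on $\mathcal L^\perp$. A unit vector $x$ in the block is orthogonal to the earlier list, so

$$x^TK_rx\le\theta,\qquad x^TGx=x^TE_rx+x^TZx.\tag{11}$$

We show that $x^TZx<2-\delta$ for all such $x$, except with probability $e^{-\Omega(m)}$.

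*Fixing the written coordinates.* Fix a set $S$ of $\lfloor\eta m\rfloor$ coordinates. Let $V_S$ be the span of these coordinate vectors and the registers at the start of the epoch. Its dimension is at most $2\eta m$. Take the span of all diagonal matrices and all matrices $ya^T+ay^T$ with $y\in R^m$ and $a\in V_S$. Let $\mathcal B_S$ be its projection onto $\mathcal L^\perp$. Then $\dim\mathcal B_S\le3\eta m^2$.

Write $Z=Z_S+Z_S'$, where $Z_S$ is the projection of $Z$ onto $\mathcal B_S$. The two terms are independent.

Run the epoch, but abort it before any write outside $S$. All registers then stay in $V_S$, so every answer is determined by $Z_S$. The span $X_S$ of the list vectors appended in this run is therefore a function of $Z_S$. It has dimension at most $N$, and its unit vectors satisfy (11). The true block equals $X_S$ for some $S$.

*Three estimates for fixed $S$.* The matrix $K_S=EZ_S^2$ has trace at most $6\eta m$ and norm at most $1+1/m$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $1/2$. Its rank is at most $12\eta m$. Define $\phi(x)=(x^TE[Z_S'^2]x)^{1/2}$. For a unit vector $x\in X_S$,

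$$\phi(x)^2=1+\tfrac1m-x^TK_rx-x^TK_Sx\ge\tfrac12\|x-\Pi x\|^2-\theta.\tag{12}$$

For all sufficiently small $\eta$, the following hold except with probability $3e^{-c_1m}$, where $c_1>0$ depends only on $\delta$:

1. $\|Z\|\le2+\delta$.
2. $\|\Pi Z\Pi\|\le\delta$.
3. $\|Zx-2x\|\ge\phi(x)-\delta$ for every unit vector $x\in X_S$.

For the first two, note that adding an independent centered Gaussian on $\mathcal L$ to $Z$ gives the law of $G$. By Jensen's inequality, the expected norms are at most those for $G$. Fact 1 gives both estimates.

For the third, condition on $Z_S$ and fix $x$. The variable $\|Z_S'x+(Z_Sx-2x)\|$ is $\sigma$-Lipschitz in the underlying standard Gaussians. Its second moment is at least $\phi(x)^2$, so its mean is at least $\phi(x)-\sigma$. It therefore falls below $\phi(x)-\delta/2$ with probability $e^{-\Omega(\delta^2m)}$.

Take a union bound over a $\delta/14$-net of the unit sphere of $X_S$. The net has at most $(43/\delta)^N$ points, and $N/m$ is small. Under the first estimate, $\|Zx-2x\|-\phi(x)$ is $7$-Lipschitz in $x$. This extends the bound to the sphere.

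*Consequence of the estimates.* Suppose that a unit vector $x\in X_S$ has $x^TZx\ge2-\delta$. Then
$$\|Zx-2x\|^2\le(2+\delta)^2-4(2-\delta)+4\le9\delta.$$
The third estimate gives $\phi(x)^2\le16\delta$. Since $\theta\le\delta$, (12) gives $\|x-\Pi x\|\le6\sqrt\delta$. But then
$$x^TZx=x^T\Pi Z\Pi x+(x-\Pi x)^TZ(x+\Pi x)\le\delta+36\sqrt\delta<1,$$
which is a contradiction.

Choose $\eta$ so small that the number of sets $S$ is at most $e^{c_1m/2}$. Take a union bound over $S$, and then over the $O(m)$ epochs. Together with Lemma 2, (9) and (11), this gives $2x^TTx\le2-\delta+O(\zeta)$, which proves the lemma. ∎

### I.5 A Bound for Triangular Contractions

**Lemma 4** *Let $T$ be block lower triangular with $k$ blocks and $\|T\|\le1$. Suppose that $x^TTx\le(1-c_0)\|x\|^2$ within each block, where $0<c_0\le1$. Let $b$ be a unit vector in the first block with $T^Tb=0$. If $0<\gamma\le c_0/4$ and $\rho=1-\gamma$, then every $\beta$ satisfies*

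$$(1+\rho^2)\|\beta\|^2-2\rho\,\beta^TT\beta-2b^T\beta+1\ \ge\ \tfrac12\gamma^2e^{-8\gamma k/c_0}.\tag{13}$$

*Proof.* The assumptions on the diagonal blocks make $I-T$ and $\rho I-T$ invertible. Put $Y=(I-T)^{-1}$ and $z=(\rho I-T)^{-1}b$.

The matrix $Y$ is block lower triangular, and $\|Y_{ii}\|\le1/c_0$. Since $\|T\|\le1$,
$$Y+Y^T=Y^T(2I-T-T^T)Y\succeq0.$$
For $i>j$, the $(i,j)$ block of this positive semidefinite matrix is $Y_{ij}$. Its diagonal blocks have norm at most $D=2/c_0$. Hence $\|Y_{ij}\|\le D$ for all $i,j$.

Let $z_i$ be the blocks of $z$, and put $a_i=1+\gamma\sum_{j\le i}\|z_j\|$. From $z=Y(b+\gamma z)$ we obtain $\|z_i\|\le Da_i$. Since $\gamma D\le1/2$,
$$a_i\le\frac{a_{i-1}}{1-\gamma D}\le e^{2\gamma D}a_{i-1}.$$
Therefore $\|z\|\le e^{2\gamma Dk}/\gamma$.

Now identify $x$ with $(x,0)$, and define the isometry $Vx=(Tx,(I-T^TT)^{1/2}x)$. Its range is orthogonal to $b$, so the left side of (13) equals $\|\beta-\rho V\beta-b\|^2$. The vector $y=Vz+b$ satisfies $\|y\|^2=1+\|z\|^2$ and
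$$y^T(\beta-\rho V\beta-b)=(Tz-\rho z+b)^T\beta-1=-1.$$
By the Cauchy–Schwarz inequality, the left side of (13) is at least $1/(1+\|z\|^2)$. ∎

### I.6 Completing the Proof

Lemmas 1–3 hold with high probability for every value of the random bits. The method succeeds with probability at least $1/2$ whenever Lemma 1 holds. Thus there is an outcome on which all three lemmas and (4) hold.

On this outcome, Lemma 1(a) and (4) give $\|\beta\|\le C$. Expand the left side of (4), and apply Lemma 1(c), (9) and Lemma 4 with $c_0=\delta/4$. We obtain
$$48\,\varepsilon C\log m\ \ge\ \beta^TH\beta-2b^T\beta+b^TH^{-1}b\ \ge\ \tfrac12\gamma^2e^{-8\gamma k/c_0}-O(C^2\zeta).$$
Since $\gamma^2=8/C$,
$$e^{-8\gamma k/c_0}\le O\big(\varepsilon^{1/4}(C\log s)^3\big)\le\varepsilon^{1/8},$$
where the last step uses (3) and $C\ge C_0$. Hence
$$k\ge\frac{c_0\log(1/\varepsilon)}{64\gamma}.$$
This is at least four when $C_0$ is large. By (10), $W\ge\lfloor\eta m\rfloor k/2$, which is $\Omega(s\sqrt C\log(1/\varepsilon))$. ∎

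## II. PROOF OF THEOREM 2

We call the steps with one value of $\tau$ a *phase*. Put $\lambda=1+\mu=\kappa\mu$ and $F(\alpha)=f(\alpha)+\tau e^T\alpha$. Define
$$u=s\tau^2/\mu,\qquad\Psi=F(\alpha)-F(\alpha^*)+4u.$$
Outside the support of $\alpha^*$, the entries of $\alpha-\alpha^*$ are nonnegative. Therefore
$$e^T(\alpha-\alpha^*)\ge\|\alpha-\alpha^*\|_1-2\sqrt s\,\|\alpha-\alpha^*\|.$$
Using $f(\alpha)-f^*\ge\frac\mu2\|\alpha-\alpha^*\|^2$ and completing the square gives

$$\Psi\ge\tfrac12(f(\alpha)-f^*)+\tau\|\alpha-\alpha^*\|_1\ge0.\tag{14}$$

**One step.** We adapt the standard analysis of random CD [18]. Let $g=\nabla F(\alpha)$ and $d=(\alpha^*-\alpha)/\kappa$, so that $\alpha+d\ge0$. If $i$ is drawn, then $F$ decreases by at least
$$-g_id_i-\tfrac\lambda2d_i^2-\tfrac\tau4|d_i|.$$
Indeed, if the step ends with $\alpha_i=z$, it has minimized a quadratic upper bound with curvature $\lambda$ over all feasible changes of that coordinate. Otherwise $|g_i|<\tau/4$, and the displayed quantity is nonpositive.

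Average over $i$, and use strong convexity and (14). The expected decrease is at least
$$\frac1{\kappa l}\Big(F(\alpha)-F(\alpha^*)-\tfrac\tau4\|\alpha-\alpha^*\|_1\Big)\ \ge\ \frac1{\kappa l}\Big(\tfrac34\Psi-4u\Big).$$

**One phase.** If a phase starts with $E\Psi\le48u$, it ends with
$$E\Psi\le(48e^{-3}+16/3)u\le8u.$$
By (14), halving $\tau$ multiplies $\Psi$ by at most $3/2$, while it divides $u$ by four. The next phase thus also starts with $E\Psi\le48u$. Initially $\tau=1$ and $\alpha=0$, so $F(\alpha^*)\ge0=F(\alpha)$ and $\Psi\le4u$.

**Number of writes.** A write with $z>0$ decreases $\Psi$ by at least $\tau^2/(32\lambda)$. Within a phase, $\Psi$ is nonnegative and nonincreasing. The expected number of such writes is therefore at most $48\cdot32\,s\kappa$ per phase. Every write with $z=0$ can be charged to the previous write on the same coordinate, which had $z>0$. The expected total is $O(s\kappa J)$.

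**Accuracy.** A single coordinate step from zero shows that $|f^*|\ge1/(2\lambda)$. At the end, (14) gives
$$E[f(\alpha)-f^*]\le16u\le32\,s\kappa\,4^{-J}|f^*|\le\varepsilon|f^*|/4.$$
Markov's inequality gives the stated probability.

**Time.** The serial algorithm makes one read per step, for a total of $O(l\kappa J)$. In the parallel version, each batch of $P$ reads completes $P$ steps, ends with a write, or ends a phase. The expected number of batches, and hence the expected time, is $O((l/P+s)\kappa J)$. ∎
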